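# WHAT IT COSTS TO LEARN WHOM TO TRUST: NEAR-MINIMAX RATES FOR MULTI-TEACHER PREDICTION-POWERED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prediction-powered training reduces gradient variance with corrections from $K$ teachers, whose weights must be learned during optimization. The existing guarantee assumes that every stochastic gradient has norm at most $G$, and pays $O(G\sqrt{\log K}/T)$ for learning the weights over $T$ rounds. We determine this cost up to logarithmic factors. Bounded gradients are unnecessary: with $n$ labels per round, a second-moment bound $\Gamma^2$ on the teacher gradients gives a cost of $O(\Gamma^2\log K/(nT))$. When gradients are bounded, normalized steps reduce the cost for the returned point to $O(KG^2\log^2K/(nT)^2)$, without requiring a bounded objective. Lower bounds for all randomized streaming algorithms show that both resulting rates are optimal up to logarithmic factors in the adaptation term, and up to constants for a fixed number of teachers.

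## 1 INTRODUCTION

When labels are scarce, teachers can supply predictions on additional inputs. Prediction-powered (PP) methods use these predictions as control variates, so teacher errors affect the variance of a gradient estimate but not its mean (Angelopoulos et al., 2023; Shoham et al., 2025). With several teachers, that variance depends on weights that are initially unknown. *How much does it cost to learn them while training?*

The best answer we know is Theorem 7.2 of Anonymous (2027), which analyzes the method CM-PP. For a $\beta$-smooth objective with $|\mathcal L|\le M$ and $G$-bounded stochastic gradients, it states

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(w_t)\|^2\lesssim\sqrt{\frac{M\beta V^*_{\rm multi}}T}+\frac{M\beta}T+\frac{G\sqrt{M\beta\log(K+1)}}T.\tag{1}$$

Here $V^*_{\rm multi}$ bounds the variance under the best fixed weights. We call the last term the *adaptation cost*. It matters most when the teachers are good, because the first term is then small. It is infinite for unbounded gradients, does not decrease with the labeled batch size $n$, and comes with no lower bound.

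Our starting point is to let each sample influence its own weights. A rare, very large correction can then be downweighted before it enters the update. This introduces bias, but the bias is controlled by the total squared movement of the weights, which is logarithmic in $K$.

**Our contributions.**

- **No bounded gradients.** Theorem 6.1 controls the left side of (1) under second moments, without knowing the optimal variance. If $G$ is finite and known, it also divides the adaptation cost in (1) by at least $n$.
- **A $T^{-2}$ adaptation cost.** Theorem 6.2 obtains this for the squared expected gradient norm of the returned point. The objective need only be bounded below.
- **Lower bounds.** Theorem 7.1 shows that every term is needed, and that a $T^{-2}$ cost is impossible for the criterion in (1).

Table 1: Adaptation costs for $|\mathcal L|\le M$, with $m=nT$, $D=1+\log(K+1)$ and $\kappa=\min\{K,\log(2m)\}$. The lower bounds are capped at $M\beta$.

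| Result | Criterion | Adaptation cost |
|---|---|---|
| Anonymous (2027) | trajectory | $G\sqrt{M\beta D}/T$ |
| Theorem 6.1 | trajectory | $\min\{\Gamma^2D,\ G\sqrt{M\beta D}\}/m$ |
| Lower bound | trajectory | $\min\{\Gamma^2,\ G\sqrt{M\beta D}\}/m$ |
| Theorem 6.2 | output | $\min\{\Gamma^2D/m,\ G\sqrt{M\beta D}/m,\ KD^2G^2/m^2\}$ |
| Lower bound | output | $\kappa^{-1}\min\{\Gamma^2/m,\ G\sqrt{M\beta}/m,\ KG^2/m^2\}$ |

## 2 RELATED WORK

**Prediction-powered learning.** Shoham et al. (2025) prove the single-teacher version of (1). Sfyraki & Wang (2026) tune real-valued weights for one teacher by following the leader, with or without regularization. They remove the upper bound on the objective but keep bounded gradients. Their regret term of order $T^{-3/2}\log T$ comes with a $T^{-1/2}$ term that does not shrink with the variance. Frankel et al. (2026) trade variance for teacher bias, using a controller whose guarantee assumes bounded gradients and costs $O(T^{-1/2})$. Cowen-Breen et al. (2026) combine several predictors for estimation.

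**Learning aggregation weights.** Geffner & Domke (2018) combine many control variates with regularized empirical weights. Our weight analysis uses the be-the-leader argument (Kalai & Vempala, 2005), self-confident tuning (Auer et al., 2002), and the determinant potential of online regression (Azoury & Warmuth, 2001). Bounding in-sample bias by stability follows the principle of Bousquet & Elisseeff (2002).

**Normalization and oracle complexity.** We use the normalized descent inequality of Cutkosky & Mehta (2020). Hübler et al. (2024) and Liu & Zhou (2025) showed that normalization tolerates heavy tails without clipping. Our lower bound adapts the chain of Carmon et al. (2020) and the gated noise of Arjevani et al. (2023), who established the first two terms for ordinary stochastic oracles. Our instances also have a bounded objective, respect a prescribed gradient bound, and hide the descent direction even when it lies in the convex hull of the teachers' gradients.

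## 3 PROBLEM SETUP

Each round $t\le T$ supplies $n$ fresh labeled examples from $P$ and $N\ge n$ fresh unlabeled inputs from $P_X$, all independent. The objective is $\mathcal L(w)=\mathbb E\,\ell(w;x,y)$ on $\mathbb R^d$, and $\nabla\mathcal L=\mathbb E\nabla\ell$. We write $m=nT$, $D=1+\log(K+1)$ and $\operatorname{Var}(u)=\mathbb E\|u-\mathbb Eu\|^2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants from here on.

### 3.1 Teacher and Confidence Signals

Teacher $f_j$ has a confidence function $c_j$ with values in $[0,1]$. Let $\mathcal S$ be the probability simplex on $\{0,\dots,K\}$, and set

$$g=\nabla\ell(w;x,y),\qquad h_j=c_j(x)\nabla\ell(w;x,f_j(x)),\qquad h_0=0,\qquad h_\lambda=\sum_j\lambda_jh_j.$$

Let $G\in(0,\infty]$ bound $\|\nabla\ell\|$ everywhere. **We allow $G=\infty$.**

### 3.2 Assumptions

**Assumption 3.1 (Smoothness).** $\nabla\mathcal L$ is $\beta$-Lipschitz.

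**Assumption 3.2 (Oracle variance).** Some unknown $\lambda^*\in\mathcal S$ satisfies, for every $w$,

$$\frac{\operatorname{Var}(g-h_{\lambda^*})}n+\frac{\operatorname{Var}(h_{\lambda^*})}N\le V.$$

The left side is the exact variance of the CM-PP gradient. Hence $V=V^*_{\rm multi}$ is admissible.

**Assumption 3.3 (Teacher second moment).** For every $w$, $\mathbb E\max_j\|h_j-\mathbb Eh_j\|^2\le\Gamma^2$.

One may always take $\Gamma\le2G$, or $\Gamma^2\le\sup_w\sum_j\operatorname{Var}(h_j)$. The latter is finite under the variance assumptions (3.5 and 3.8) of Anonymous (2027). If $\|\nabla\ell(w;x,y)\|\le E(x)$, then $\Gamma^2=4\,\mathbb E[E(x)^2]$ works for any number of teachers. For example, the squared loss of a sigmoid unit with Gaussian inputs and labels in $[0,1]$ has finite $M,\beta,\Gamma$ but $G=\infty$.

## 4 PER-EXAMPLE PREDICTION-POWERED GRADIENTS

Split each round into $n$ *units*. Each unit contains one labeled example and its own $\nu=\lfloor N/n\rfloor$ unlabeled inputs.

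**Definition 4.1 (Unit matrix).** At the current iterate $w$, a unit gives the matrix $X\in\mathbb R^{d\times(K+1)}$ whose $j$-th column is

$$g(w;x,y)-h_j(w;x)+\frac1\nu\sum_{i=1}^{\nu}h_j(w;\tilde x^i).$$

**Lemma 4.2.** *Conditionally on earlier units, $\mathbb E[X\lambda]=\nabla\mathcal L(w)$ for each $\lambda\in\mathcal S$, and $\operatorname{Var}(X\lambda^*)\le2nV$. The columns of $X$ have norm at most $3G$. There is a random $Z\le2G$ with $\mathbb EZ^2\le4\Gamma^2$ such that*

$$\|X(\lambda-\lambda')\|\le Z\|\lambda-\lambda'\|_1\qquad\text{for all }\lambda,\lambda'\in\mathcal S.$$

All proofs are in the appendices.

## 5 ADAPTATION OF AGGREGATION WEIGHTS

Both of our algorithms use least squares with an entropy penalty. The penalty is scaled by the best loss so far, and not by a gradient bound.

**Definition 5.1 (Weight rule).** Fix $Q_0>0$ and let $\lambda^0$ be uniform. Given matrices $A_1,A_2,\dots$, define

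$$Q_s=Q_0+\min_{\lambda\in\mathcal S}\sum_{i\le s}\|A_i\lambda\|^2,\qquad F_s(\lambda)=\sum_{i\le s}\|A_i\lambda\|^2+\frac{Q_s}D\,\mathrm{KL}(\lambda\|\lambda^0),$$

and let $\lambda^s=\arg\min_{\mathcal S}F_s$.

The rule stores only the $(K+1)\times(K+1)$ matrix $\sum_iA_i^\top A_i$.

**Lemma 5.2.** *Consider any finite sequence of matrices, and let $Q$ be the final value of $Q_s$. Put $\delta_s=\lambda^s-\lambda^{s-1}$ and $e_s=\sum_{i<s}\|A_i\delta_s\|^2$. Then:*

*(a) $\sum_s(\|A_s\lambda^s\|^2+e_s)\le2Q$.*

*(b) $\sum_s\|\delta_s\|_1^2\le4D\log_2(2Q/Q_0)$.*

*(c) If all columns have norm at most $B$, there are $u_s\ge0$ with $\|A_s\delta_s\|\le\sqrt{e_s}+u_s\|\delta_s\|_1$ and $\sum_su_s^2\lesssim B^2KD$.*

Part (a) controls variance and part (b) controls bias. Neither requires bounded matrices. Part (c) gives the $T^{-2}$ cost.

## 6 CONVERGENCE RATES

**Algorithm 1** (inputs: $M$, $\beta$, a parameter $\rho\ge M\beta$, and a mode).

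1. Set $Q_0=n^2\rho^2/(M\beta)$. Feed the unit matrices $A_s=X_s$ to the weight rule in order.
2. In round $t$, let $v_t$ be the average over its $n$ units of $X_s\lambda^s$ (*in-sample mode*) or of $X_s\lambda^{s-1}$ (*lagged mode*).
3. Set $w_{t+1}=w_t-\eta_tv_t$, where $\eta_t=\sqrt{2M/\beta}\,(\sum_{i\le t}\|v_i\|^2)^{-1/2}$. Do not move while this sum is zero.

**Theorem 6.1 (Trajectory rate).** *Let Assumptions 3.1–3.3 hold and $|\mathcal L|\le M$. Put $\Pi=\Gamma^2D$ in the in-sample mode and $\Pi=G\sqrt{M\beta D}$ in the lagged mode. Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(w_t)\|^2\lesssim\sqrt{\frac{M\beta V}T}+\frac\rho T+\frac{\Pi}{nT}\log\Big(2+\frac{\Pi}{n\rho}\Big).\tag{2}$$

*In particular, the better mode with $\rho=M\beta+\Pi/n$ gives*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(w_t)\|^2\lesssim\sqrt{\frac{M\beta V}T}+\frac{M\beta}T+\frac{\min\{\Gamma^2D,\ G\sqrt{M\beta D}\}}{nT}.\tag{3}$$

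Bound (3) is never larger than (1), up to a constant, and remains finite when $G=\infty$. Its tuning uses $\Gamma$ and $G$ but not $V$ or $T$. The in-sample mode with $\rho=M\beta$ needs only $M$ and $\beta$, and the logarithm it pays in (2) does not grow with $T$.

The trajectory criterion charges for the squared gradient at every point visited while the weights are still wrong. The expected gradient norm of a returned point, the criterion of Arjevani et al. (2023), permits a smaller cost. Suppose that $\mathcal L(w_1)-\inf\mathcal L\le\Delta$, and define

$$\varepsilon^2=\sqrt{\frac{\beta\Delta V}T}+\frac{\beta\Delta}T+\min\Big\{\frac{\Gamma^2D}{nT},\ \frac{G\sqrt{\beta\Delta D}}{nT},\ \frac{KD^2G^2}{(nT)^2}\Big\}.\tag{4}$$

**Algorithm 2** (inputs: $\beta,\Delta,T,\varepsilon$).

1. If $\varepsilon^2\ge\beta\Delta/4$, return $w_1$. Otherwise set $b=2\lceil T\varepsilon^2/(\beta\Delta)\rceil$, $k=\lfloor T/b\rfloor$ and $Q_0=m^2\varepsilon^4/(\beta\Delta)$.
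2. For each of $k$ blocks, hold $w$ fixed for $b$ rounds. Group the units into $J=nb/2$ pairs $(X_s,X_s')$ and feed $A_s=X_s-X_s'$ to the weight rule. The rule is not reset between blocks.
3. Let $v$ be the block average of $X_s\lambda^{s-1}$. If $v\ne0$, move to $w-(\varepsilon/\beta)\,v/\|v\|$.
4. Return a uniformly random one of the $k$ queried points, $\hat w$.

**Theorem 6.2 (Output rate).** *Under Assumptions 3.1–3.3 and $\mathcal L(w_1)-\inf\mathcal L\le\Delta$, Algorithm 2 satisfies $(\mathbb E\|\nabla\mathcal L(\hat w)\|)^2\lesssim\varepsilon^2$, with $\varepsilon^2$ given by (4).*

This theorem needs neither of the boundedness assumptions behind (1).

**Weights beyond the simplex.** The proofs use the teachers only through Lemma 4.2. For $R\ge1$, replace the $h_j$ by the $2K$ functions $\pm Rh_j$. Both theorems then hold for any signed comparator with $\sum_{j\ge1}|\lambda_j^*|\le R$, with $\Gamma$ and $G$ multiplied by $R$.

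This can improve the leading term. Take $K\ge2$ teachers that are exact on the cells of a partition, with $c_j$ the cell indicators, and let $\sigma^2=\sup_w\operatorname{Var}(g)$. Suppose that at some $w$, each $c_jg$ has mean zero and second moment $\sigma^2/K$. Simplex weights then have variance at least $\frac{\sigma^2}{nK}\sum_{j\ge1}(1-\lambda_j)^2\ge\sigma^2/(4n)$. The weights $(1,\dots,1)$, allowed when $R=K$, give $V=\sigma^2/N$.

## 7 LOWER BOUNDS

A *streaming algorithm* chooses $w_t$ from its past observations and internal randomness. It then sees the new batches, all teacher predictions and confidences, the vectors $g(w_t;\cdot)$ on the labeled batch, and all $h_j(w_t;\cdot)$ on both batches. It has no other access to $\ell$, but its memory and computation are unlimited. After $T$ rounds it returns any point $\hat w$. CM-PP and Algorithms 1 and 2 are of this kind.

**Theorem 7.1.** *Let $K\ge2$, $0<\Gamma\le2G$, $M\beta\le G^2$ and $\Gamma^2/N\le V\le G^2/n$. Put $\kappa=\min\{K,\log(2m)\}$. For every streaming algorithm, each inequality below holds on some finite-dimensional instance satisfying Assumptions 3.1–3.3, $|\mathcal L|\le M$ and $\|\nabla\ell\|\le G$:*

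$$(\mathbb E\|\nabla\mathcal L(\hat w)\|)^2\gtrsim\min\Big\{M\beta,\ \sqrt{\frac{M\beta V}T}+\frac{M\beta}T+\frac1\kappa\min\Big\{\frac{\Gamma^2}m,\frac{G\sqrt{M\beta}}m,\frac{KG^2}{m^2}\Big\}\Big\},\tag{5}$$

$$\frac1T\sum_t\mathbb E\|\nabla\mathcal L(w_t)\|^2\gtrsim\min\Big\{M\beta,\ \sqrt{\frac{M\beta V}T}+\frac{M\beta}T+\frac{\min\{\Gamma^2,G\sqrt{M\beta D}\}}m\Big\}.\tag{6}$$

The condition $V\ge\Gamma^2/N$ leaves room for the noise of the unlabeled batch. The cap $M\beta$ is necessary because $\|\nabla\mathcal L\|^2\le4M\beta$ everywhere.

Up to this cap, (3) is optimal except possibly for the factor $D$ multiplying $\Gamma^2$. With $\Delta=2M$, (4) is optimal within a factor $O(\kappa D^2)$ in its last term. For bounded $K$, both rates are optimal up to constants.

## 8 CONCLUSIONS AND FUTURE WORK

Second moments suffice for learning teacher weights. Bounded gradients allow a $T^{-2}$ adaptation cost for the returned point, though not for the trajectory. Logarithmic gaps remain when $K$ grows, and Algorithm 2 needs the problem parameters to set $\varepsilon$. The lower bounds do not cover methods that re-evaluate old samples or query the loss at other labels. Our algorithms use per-unit gradients and solve two convex programs in $K+1$ variables per weight update. We have not evaluated them experimentally.

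## A THEORETICAL ANALYSIS OF THE ALGORITHMS

### A.1 Proof of Lemma 4.2

Write column $j$ as $g+d_j$. Each $d_j$ has mean zero and norm at most $2G$. By independence and $\nu\ge N/(2n)$,

$$\operatorname{Var}(X\lambda^*)=\operatorname{Var}(g-h_{\lambda^*})+\operatorname{Var}(h_{\lambda^*})/\nu\le2nV.$$

Take $Z=\max_j\|d_j\|$. Centering each $h_j$ and applying Minkowski's inequality gives $(\mathbb EZ^2)^{1/2}\le2\Gamma$. Finally, $X(\lambda-\lambda')=\sum_j(\lambda_j-\lambda_j')d_j$. ∎

### A.2 Proof of Lemma 5.2

Let $\Phi_s=Q_0+\min F_s$. Since $0\le\mathrm{KL}(\lambda\|\lambda^0)\le D$, we have $\Phi_0=Q_0$ and $\Phi_s\le2Q_s$.

The entropy term places $\lambda^{s-1}$ in the relative interior of $\mathcal S$. First-order optimality therefore gives

$$F_{s-1}(\lambda^s)-F_{s-1}(\lambda^{s-1})=e_s+\frac{Q_{s-1}}D\mathrm{KL}(\lambda^s\|\lambda^{s-1}).$$

Also $F_s(\lambda)\ge F_{s-1}(\lambda)+\|A_s\lambda\|^2$, because $Q_s$ is nondecreasing. Pinsker's inequality and $Q_{s-1}\ge\Phi_{s-1}/2$ now yield

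$$\Phi_s-\Phi_{s-1}\ge\|A_s\lambda^s\|^2+e_s+\frac{\Phi_{s-1}}{4D}\|\delta_s\|_1^2.\tag{7}$$

**Part (a).** Sum (7) over $s$.

**Part (b).** Put $x_s=\Phi_s/\Phi_{s-1}-1\ge0$. By (7), $\|\delta_s\|_1\le2$ and $D\ge1$,

$$\|\delta_s\|_1^2\le4D\min\{1,x_s\}\le4D\log_2(1+x_s).$$

The right side telescopes.

**Part (c).** Set $u_s=(\|A_s\delta_s\|^2-e_s)_+^{1/2}/\|\delta_s\|_1$, and $u_s=0$ if $\delta_s=0$. The first claim holds, and $u_s\le B$.

Suppose that $u_s\ge u>0$ at indices $s_1<\dots<s_h$. Let $C_i=u^2I+\sum_{j\le i}A_{s_j}^\top A_{s_j}$. For $s=s_i$,

$$\|A_s\delta_s\|^2\ge e_s+u^2\|\delta_s\|_2^2\ge\delta_s^\top C_{i-1}\delta_s.$$

Thus $C_{i-1}^{-1/2}A_s^\top A_sC_{i-1}^{-1/2}$ has an eigenvalue at least one, and $\det C_i\ge2\det C_{i-1}$. Bounding the determinant through the trace gives

$$2^h\le\det(C_h/u^2)\le(1+hB^2/u^2)^{K+1}.$$

So the $h$-th largest $u_s^2$ is at most $B^2\min\{1,\ h/(2^{h/(K+1)}-1)\}$. Grouping the values of $h$ into intervals of length $K+1$,

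$$\sum_su_s^2\le B^2(K+1)\Big(1+\sum_{j\ge1}\min\Big\{1,\frac{(j+1)(K+1)}{2^j-1}\Big\}\Big)\lesssim B^2KD.\qquad∎$$

### A.3 Proof of Theorem 6.1

Write $\nabla_t=\nabla\mathcal L(w_t)$ and $S=\sum_t\mathbb E\|\nabla_t\|^2$, which is at most $4M\beta T$. Put $W=\sqrt{M\beta VT}$ and $\Lambda=\log_2(2\,\mathbb EQ/Q_0)\ge1$. Lemma 4.2, Lemma 5.2(b) and Jensen's inequality give

$$\mathbb EQ\le Q_0+2n^2TV+nS,\qquad\mathbb E\sum_s\|\delta_s\|_1^2\le4D\Lambda.\tag{8}$$

**Descent.** We use the standard AdaGrad-Norm argument. By smoothness,

$$\langle\nabla_t,v_t\rangle\le\frac{\mathcal L(w_t)-\mathcal L(w_{t+1})}{\eta_t}+\frac{\beta\eta_t}2\|v_t\|^2.$$

The first terms sum to at most $2M/\eta_T$, since $1/\eta_t$ is nondecreasing. For the second terms, use $\sum_ta_t/\sqrt{a_1+\dots+a_t}\le2\sqrt{\sum_ta_t}$. Hence, on every sample path,

$$\sum_t\langle\nabla_t,v_t\rangle\le\Big(8M\beta\sum_t\|v_t\|^2\Big)^{1/2}.\tag{9}$$

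**Bias and noise.** Write the vector contributed by unit $s$ in round $t$ as $\nabla_t+b_s+\zeta_s$, where $\nabla_t+b_s$ is its mean given earlier units. Let $\bar b_t$ and $\bar\zeta_t$ be the averages over the round. Set $B=\sum_t\mathbb E\|\bar b_t\|^2$ and $\Xi=\sum_t\mathbb E\|\bar\zeta_t\|^2$. The $\zeta_s$ are martingale differences, so $\Xi=n^{-2}\sum_s\mathbb E\|\zeta_s\|^2$.

In the in-sample mode, $b_s=\mathbb E_{s-1}[X_s\delta_s]$, because $\lambda^{s-1}$ is determined by earlier units. Cauchy–Schwarz gives $\|b_s\|^2\le4\Gamma^2\,\mathbb E_{s-1}\|\delta_s\|_1^2$. Also $\mathbb E\|\zeta_s\|^2\le\mathbb E\|X_s\lambda^s\|^2$. By (8) and Lemma 5.2(a),

$$B\le16\Gamma^2D\Lambda/n,\qquad\Xi\le2\,\mathbb EQ/n^2.$$

In the lagged mode, $\|X_s\lambda^{s-1}\|^2\le2\|X_s\lambda^s\|^2+8G^2\|\delta_s\|_1^2$. Therefore

$$B=0,\qquad\Xi\le(4\,\mathbb EQ+32G^2D\Lambda)/n^2.$$

**Combining the bounds.** The left side of (9) has expectation at least $(S-B)/2$. The right side has expectation at most $\sqrt{24M\beta(S+B+\Xi)}$. By (8), $\mathbb EQ/n^2\le\rho^2/(M\beta)+2TV+S$. Absorbing the terms $\sqrt{M\beta S}$ and using $\rho\ge M\beta$, we obtain in either mode

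$$S\lesssim\rho+W+\Pi\Lambda/n.$$

Let $U=\rho+W+S$. Again by (8),

$$\Lambda\le\log_2(2+4W^2/\rho^2+2S/\rho)\le3\log(eU/\rho).$$

Thus $U\le C(\rho+W)+(C\Pi/n)\log(eU/\rho)$ for a universal $C$. With $a=\rho+2C\Pi/n$, we have $\log(eU/\rho)\le\log(a/\rho)+U/a$. It follows that

$$U/2\le C(\rho+W)+(C\Pi/n)\log(a/\rho).$$

Dividing by $T$ proves (2), and (3) follows by substitution. ∎

### A.4 Proof of Theorem 6.2

If the algorithm returns $w_1$ in step 1, then $\|\nabla\mathcal L(w_1)\|^2\le2\beta\Delta\le8\varepsilon^2$. Otherwise $1\le T\varepsilon^2/(\beta\Delta)<T/4$, which implies

$$k\ge\frac{\beta\Delta}{8\varepsilon^2},\qquad J\ge\frac{m\varepsilon^2}{\beta\Delta},\qquad\frac m4\le kJ\le\frac m2.$$

**Descent.** Let $\nabla_i$ and $v_i$ be the gradient and its estimate in block $i$. We have $\langle\nabla_i,v_i/\|v_i\|\rangle\ge\|\nabla_i\|-2\|v_i-\nabla_i\|$, reading the left side as zero if $v_i=0$. Smoothness and telescoping give

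$$\frac1k\sum_i\|\nabla_i\|\le\frac{\beta\Delta}{k\varepsilon}+\frac\varepsilon2+\frac2k\sum_i\|v_i-\nabla_i\|.\tag{10}$$

The first two terms on the right are $O(\varepsilon)$.

**Reduction to a Huber loss.** Put $\tau=m\varepsilon^3/(\beta\Delta)$, so that $\tau/J\le\varepsilon$ and $Q_0=\tau m\varepsilon$. Define the convex function

$$\psi(z)=\min_a\big\{\tfrac12\|a\|^2+\tau\|z-a\|\big\}=\tfrac12\min\{\|z\|,\tau\}^2+\tau(\|z\|-\tau)_+.$$

For a pair $s$ in block $i$, the error $\xi_s=X_s\lambda^{s-1}-\nabla_i$ is a martingale difference. Split it into its projection onto the ball of radius $\tau$ and the remainder, and center both parts conditionally. Apply orthogonality to the first part and the triangle inequality to the second. With sums over the block,

$$\mathbb E\Big\|\sum_s\xi_s\Big\|\le\Big(\sum_s\mathbb E\min\{\|\xi_s\|,\tau\}^2\Big)^{1/2}+2\sum_s\mathbb E(\|\xi_s\|-\tau)_+\le\frac\tau4+\frac2\tau\sum_s\mathbb E\psi(\xi_s).$$

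Given earlier pairs and $X_s$, the mean of $A_s\lambda^{s-1}$ is $\xi_s$. Jensen's inequality gives $\mathbb E\psi(\xi_s)\le\mathbb E\psi(A_s\lambda^{s-1})$. Let $H=\sum_s\mathbb E\psi(A_s\lambda^{s-1})$, summed over all pairs. Then

$$\frac1k\sum_i\mathbb E\|v_i-\nabla_i\|\le\frac\varepsilon4+\frac{8H}{\tau m}=\Big(\frac14+\frac{8H}{Q_0}\Big)\varepsilon.$$

By (10), it remains to show that $H\lesssim Q_0$.

**Bounding $H$.** By (4), $Q_0\ge mnV$. Since $\mathbb E\|A_s\lambda^*\|^2\le4nV$, we get $\mathbb EQ\le3Q_0$. Lemma 5.2 then gives

$$\mathbb E\sum_s(\|A_s\lambda^s\|^2+e_s)\le6Q_0,\qquad\mathbb E\sum_s\|\delta_s\|_1^2\le11D.$$

Write $A_s\lambda^{s-1}=A_s\lambda^s-A_s\delta_s$, and note that $\|A_s\delta_s\|\le(Z_s+Z_s')\|\delta_s\|_1$. By (4), at least one of the following cases holds.

1. *$\varepsilon^2\ge\Gamma^2D/m$.* Take $a=A_s\lambda^s$ in the definition of $\psi$. Cauchy–Schwarz gives $H\lesssim Q_0+\tau\Gamma\sqrt{mD}\le2Q_0$.
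2. *$\varepsilon^2\ge G\sqrt{\beta\Delta D}/m$.* Here $Q_0\ge G^2D$. Using $\psi(z)\le\|z\|^2/2$ gives $H\lesssim Q_0+G^2D\le2Q_0$.
3. *$\varepsilon\ge\sqrt K\,DG/m$.* Apply Lemma 5.2(c) with $B=6G$. Split $A_s\delta_s$ into a vector of norm at most $\sqrt{e_s}$ and one of norm at most $u_s\|\delta_s\|_1$. Let $a$ be $A_s\lambda^s$ minus the first vector. Then

$$H\lesssim Q_0+\tau\,\mathbb E\sum_su_s\|\delta_s\|_1\lesssim Q_0+\tau\sqrt K\,DG\le2Q_0.\qquad∎$$

## B THEORETICAL ANALYSIS OF THE LOWER BOUNDS

All instances have label set $\{0,\dots,K\}$, with $y\equiv0$ and $f_j\equiv j$. They are of two types.

- *With teachers:* $c_j\equiv1$, and $\ell(\cdot\,;\cdot,0)$ is a convex combination of the teacher losses. Surplus teachers are duplicates. Since $g=h_{\lambda^*}$ and $V\ge\Gamma^2/N$, Assumption 3.3 implies Assumption 3.2.
- *Without teachers:* the confidences and teacher losses are zero. Assumption 3.3 is trivial, and Assumption 3.2 asks that $\operatorname{Var}(g)\le nV$.

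We use one elementary bound repeatedly. Suppose that the $x$-dependent part of every gradient has norm at most $H$ and vanishes outside a common event of probability $p$. Then $\operatorname{Var}(g)$ and the left side of Assumption 3.3 are at most $4pH^2$.

Each construction has a random parameter $\theta$. A lower bound averaged over $\theta$ holds for some fixed value of it.

### B.1 A Single Block

Let $2^r\le K$, $0<q\le1/r$ and $0<a^2\le M\beta$. The input $x$ equals each $l\in[r]$ with probability $q$, and is $0$ otherwise. For $\theta\in\{0,\pi/2\}^r$, set

$$\ell^\theta(w;x)=\mathbf 1\{x\ne0\}\,\frac{a^2}{\beta rq}\cos\Big(\frac{\beta\sqrt r\,w[x]}a-\theta_x\Big).$$

There is one teacher for each $\theta$, and the true loss uses a uniformly random $\theta$. The objective is $\beta$-smooth and bounded by $M$, with

$$|\partial_l\mathcal L(w)|=\frac a{\sqrt r}\,\big|\sin(\beta\sqrt r\,w[l]/a-\theta_l)\big|.$$

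The bounds $G$ and $\Gamma$ hold provided that

$$q\ge\max\{a/(G\sqrt r),\ 4a^2/\Gamma^2\}.\tag{11}$$

Until $l$ occurs in a labeled example, the observations are independent of $\theta_l$. In that event the squared sine has conditional mean $1/2$, and its absolute value has conditional mean at least $1/2$.

**Output bound.** Take $r=1$, $q=1/(2m)$ and $a^2=\min\{M\beta,\Gamma^2/(8m),G^2/(4m^2)\}$. Then (11) holds. With probability at least $1/2$, every labeled input is $0$. Hence

$$(\mathbb E\|\nabla\mathcal L(\hat w)\|)^2\ge a^2/16\gtrsim\min\{M\beta,\ \Gamma^2/m,\ G^2/m^2\}.\tag{12}$$

**Trajectory bound.** Take $r=\min\{\lfloor\log_2K\rfloor,m\}$ and $a^2=\min\{M\beta,\Gamma^2/(4r)\}$, with equality in (11). Since $\Gamma\le2G$, we have $q\le1/r$. Every round with $n(t-1)q\le1/2$ has $\mathbb E\|\nabla\mathcal L(w_t)\|^2\ge a^2/4$. Using $r\le m$ and $\Gamma\le2G$,

$$\frac1T\sum_t\mathbb E\|\nabla\mathcal L(w_t)\|^2\ge\frac{a^2}4\min\Big\{1,\frac1{2mq}\Big\}\gtrsim\min\Big\{M\beta,\ \frac{\Gamma^2}m,\ \frac{G\sqrt{M\beta r}}m\Big\}.\tag{13}$$

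We may replace $r$ by $D$ in (13). If $r<m$, then $r\asymp D$. If $r=m$, the third entry is at least half the geometric mean of the first two, so it can be dropped.

### B.2 A Bounded Chain

**Objective.** Let $w=(w_{il})\in\mathbb R^{k\times r}$, and let the phases $\theta_{il}$ be independent and uniform on the circle. Fix smooth nondecreasing functions $\varphi,\Psi:\mathbb R\to[0,1]$ such that:

- $\varphi=0$ up to $\cos(\pi/12)$, and $\varphi=1$ from $\cos(\pi/24)$ onward;
- $\Psi=0$ up to $1/4$, and $\Psi=1$ from $1/3$ onward.

Define

$$z_{il}=\cos(\sqrt r\,w_{il}-\theta_{il}),\qquad\mu_i=\frac1r\sum_lz_{il},\qquad\pi_i^\pm=\frac1r\sum_l\varphi(\pm z_{il}),\qquad\alpha_i^\pm=\Psi(\pi_i^\pm).$$

With $\alpha_0^+=1$, $\alpha_0^-=0$ and $\alpha_i=\alpha_i^++\alpha_i^-$, put

$$F(w)=-\sum_{i=1}^k\big[\alpha_{i-1}^+(1+\mu_i)-\alpha_{i-1}^-(1-\mu_i)\big].$$

The functions $\mu_i$ and $\pi_i^\pm$ have values, gradient norms and Hessian operator norms $O(1)$. Term $i$ involves only blocks $i-1$ and $i$. Summing even and odd terms separately shows that $F$ is $C_1$-smooth for a universal $C_1$, that $|F|\lesssim k$, and that $\|\nabla F\|\lesssim\sqrt k$.

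**Lemma B.1.** *If $\pi_k^+,\pi_k^-<1/3$, then $\|\nabla F\|\ge c_0:=\sin(\pi/24)/\sqrt3$.*

*Proof.* Let $i$ be the first index with $\pi_i^+,\pi_i^-<1/3$. Then $\alpha_{i-1}\ge1$. Term $i+1$ of $F$, if present, is nonincreasing in every $z_{il}$. Thus $\partial F/\partial z_{il}\le-1/r$, and $|\partial F/\partial w_{il}|^2\ge(1-z_{il}^2)/r$. Since $\pi_i^++\pi_i^-<2/3$, at least $r/3$ indices $l$ have $|z_{il}|<\cos(\pi/24)$. ∎

**Gates.** Let $a_i=\alpha_{i-1}\big(1-\Psi(\sum_{j=i}^k\alpha_j)\big)$.

**Lemma B.2.** *If $|\chi_i|\le H$ and $\|\nabla\chi_i\|\le H$ for all $i$, then $\|\nabla\sum_ia_i\chi_i\|\lesssim H$.*

*Proof.* Let $i_0$ be the first index with $\sum_{j\ge i_0}\alpha_j<1/3$. Both $a_i$ and $\nabla a_i$ vanish for $i<i_0$, and for all $i$ if there is no such index. Moreover, $\sum_{j\ge i_0-1}\alpha_j\le3$.

Since $\Psi\ge0$ has bounded second derivative, $(\Psi')^2\lesssim\Psi$. Hence $\|\nabla\alpha_j\|^2\lesssim\alpha_j$. These gradients are orthogonal, so any combination of them over $j\ge i_0-1$ with bounded coefficients has norm $O(1)$. The gradient in question is

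$$\sum_{i\ge i_0}\Big[a_i\nabla\chi_i+\chi_i(1-\Psi)\nabla\alpha_{i-1}-\chi_i\alpha_{i-1}\Psi'\sum_{j\ge i}\nabla\alpha_j\Big],$$

with $\Psi,\Psi'$ evaluated at $\sum_{j\ge i}\alpha_j$. Each of the three sums has norm $O(H)$. ∎

**Sample losses.** Fix $p\in(0,1]$ and an integer $1\le b\le r$. The input $x$ is a uniformly random $b$-subset of $[r]$ with probability $p$, and is empty otherwise. For an array $\omega$ with entries $\omega_{il}\in\mathbb R^2$, define

$$\hat\mu_i^\omega=\frac1{pb}\sum_{l\in x}\big\langle\omega_{il},(\cos\sqrt r\,w_{il},\ \sin\sqrt r\,w_{il})\big\rangle,\qquad\ell^\omega(w;x)=F(w)+\sum_ia_i(\mu_i-\hat\mu_i^\omega).$$

The true loss uses $\omega^*_{il}=(\cos\theta_{il},\sin\theta_{il})$, so its mean is $F$. Teachers, when present, use fixed arrays that do not depend on $\theta$.

Suppose that all arrays have coordinates bounded by $B$. By Lemma B.2, the $x$-dependent part of each gradient has norm $O(B\sqrt{r/b}/p)$ and vanishes for empty $x$. The remaining part has norm $O(\sqrt k)$.

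**Lemma B.3.** *Let $k\le2m$ and $r\ge r_0:=\lceil72\log(32m^2)\rceil$. If $k>T$ or $mpb\le kr/48$, then every streaming algorithm has $\|\nabla F(\hat w)\|\ge c_0$ with probability at least $1/2$.*

*Proof.* We couple the run with an idealized run that uses the same samples and coins. The idealized run keeps a frontier $i$, initially $1$, and all phases in earlier blocks count as revealed. It answers queries using the formula for $\ell^\omega$ with $\alpha_j^\pm$ replaced by zero for $j\ge i$.

After this replacement, $a_i=\alpha_{i-1}$ and $a_j=0$ for $j>i$. The two occurrences of $\mu_i$ cancel. Teacher answers therefore depend only on the phases of earlier blocks. A labeled answer depends additionally on $\theta_{il}$ for $l\in x$, and we declare these phases revealed. At the end of a round, the frontier advances by one if at least $r/12$ phases of block $i$ are revealed. We stop if it passes $k$.

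Passing $k$ requires both $T\ge k$ and $\sum|x|\ge kr/12$, where the sum is over labeled inputs. This sum has mean $mpb$. Under either hypothesis, the frontier passes $k$ with probability at most $1/4$.

Condition on all samples and coins, which determine the positions revealed at each time. Each idealized query, and the output, is a function of the phases revealed so far. The other phases remain independent and uniform. For any $j\ge i$, revealed phases contribute less than $1/12$ to $\pi_j^\pm$, and each unrevealed phase has $\mathbb E\varphi(\pm z_{jl})\le1/12$. Hoeffding's inequality gives

$$\Pr(\pi_j^\pm\ge1/4)\le e^{-r/72}.$$

A union bound over blocks, signs, queries and the output gives probability at most $2k(T+1)e^{-r/72}\le1/4$.

Outside these two events, the replaced functions vanish near every query. By induction the two runs coincide, and Lemma B.1 applies to $\hat w$. ∎

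### B.3 Proof of Theorem 7.1

Replace each chain loss by $(C_1\gamma^2/\beta)\,\ell^\omega(\beta w/(C_1\gamma);x)$. This multiplies gradients by $\gamma$ and makes the objective $\beta$-smooth. For a small universal $c$, the instance is admissible if

$$\gamma^2k\le cM\beta,\qquad\gamma^2\Big(k+\frac{B^2r}{bp^2}\Big)\le cG^2,\qquad\frac{\gamma^2B^2r}{bp}\le c\cdot\begin{cases}\Gamma^2&\text{with teachers,}\\ nV&\text{without.}\end{cases}\tag{14}$$

The last condition is unnecessary when $x$ is deterministic. Whenever Lemma B.3 applies, $(\mathbb E\|\nabla\mathcal L(\hat w)\|)^2\gtrsim\gamma^2$.

**Optimization term.** Use no teachers, with $B=p=1$, $b=r=r_0$ and $k=T+1$. The input is deterministic. Since $M\beta\le G^2$, we may take $\gamma^2\asymp M\beta/T$.

**Variance term.** Let $k=\lceil\sqrt{M\beta T/V}\rceil$. If $k>m$, then $\sqrt{M\beta V/T}\le M\beta/T$, and the preceding case suffices. Otherwise use no teachers, with $B=p=1$, $b=r_0$ and $r=r_0\lceil48m/k\rceil$. Lemma B.3 applies. Since $M\beta\le G^2$ and $nV\le G^2$, (14) permits

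$$\gamma^2\asymp\min\{M\beta/k,\ kV/T\}\gtrsim\min\{M\beta,\ \sqrt{M\beta V/T}\}.$$

**Adaptation term.** Write $\mathcal A=\min\{\Gamma^2/m,\ G\sqrt{M\beta}/m,\ KG^2/m^2\}$. Since $\sqrt{M\beta}\le G$, (12) gives a lower bound of order

$$\min\{M\beta,\ \mathcal A/\min\{K,m\}\}.$$

As $r_0\asymp\log(2m)$, it remains to obtain $\min\{M\beta,\mathcal A/r_0\}$ when $\min\{K,m\}\ge8r_0$.

Take an integer $1\le k\le\min\{K,m\}/(8r_0)$, and set $b=1$, $r=r_0$ and $p=kr/(48m)$. Lemma B.3 applies. Let $J\in[2kr,4kr)$ be a power of two, and let $H_1,\dots,H_J\in\{\pm1\}^J$ be the columns of a Hadamard matrix.

Pad $\omega^*$ with zeros to length $J$. Its Euclidean norm is at most $\sqrt J$, so its coefficients in the orthonormal basis $H_j/\sqrt J$ have $\ell_1$ norm at most $J$. Therefore $\omega^*$ lies in the convex hull of the $2J\le K$ vectors $\pm\sqrt J\,H_j$. Use their first $2kr$ coordinates as the teacher arrays. Because $\ell^\omega$ is affine in $\omega$, the true loss is a convex combination of the teacher losses.

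Here $B^2=J<4kr$, so $B^2r/p^2\lesssim m^2/k$ and $B^2r/p\lesssim r_0m$. Since $k\le m$, (14) permits

$$\gamma^2\asymp\min\Big\{\frac{M\beta}k,\ \frac{kG^2}{m^2},\ \frac{\Gamma^2}{r_0m}\Big\}.$$

If $G=\infty$, take $k=1$. Otherwise let $k_*=m\sqrt{M\beta}/G\le m$, and take

$$k=\min\big\{\lceil k_*\rceil,\ \lfloor\min\{K,m\}/(8r_0)\rfloor\big\}.$$

Then $M\beta/k\gtrsim\min\{M\beta,\ G\sqrt{M\beta}/m\}$ and $k\gtrsim\min\{k_*,K\}/r_0$. In both cases, $\gamma^2\gtrsim\min\{M\beta,\mathcal A/r_0\}$.

**Conclusion.** Choosing the instance with the largest of the three lower bounds proves (5). For (6), apply the first two constructions to the algorithm that returns a uniformly random query, and use Jensen's inequality. The adaptation term in (6) is given by (13). ∎
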